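# Adaptive Blocks and the Recovery Threshold in Block-Structured Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block-structured spiked Wigner model, the recovery of a sign vector is governed by the top eigenvalue $\lambda_1(\Omega_K)$ of the matrix of block parameters: PCA succeeds above one, and nothing succeeds below one. We ask whether this criterion survives when the blocks are formed while the data are being collected. The answer depends on the largest inverse noise variance $\kappa$, and it changes when $\kappa$ is of order $\log N$. For $\kappa=o(\log N)$, the threshold remains one for all adaptive block designs. For $\log N\ll\kappa\le N^{1/3}$, it falls to a value between $1/(3+\sqrt6)\approx0.184$ and $1/(\frac52+\sqrt6)\approx0.202$. To obtain this gain it suffices to choose the block labels adaptively, with $\Omega_K$ fixed in advance. The impossibility results rest on Wald identities for the exact posterior fields, valid for any number of rounds.

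## 1 Introduction

The transition of Baik, Ben Arous and Péché (BBP) [3] describes when a low-rank signal becomes visible in the spectrum of a noisy matrix. Its extension to inhomogeneous noise is now well understood, provided that the noise levels are independent of the noise itself.

One source of inhomogeneity is that some entries are measured more often than others. An experimenter who repeats measurements will usually decide what to repeat after seeing the first results. This paper studies what that does to the threshold.

**Setting and question —** One observes a signal $x\in\{\pm1\}^N$ through the symmetric matrix
$$Y_{ij}=\frac{x_ix_j}{\sqrt N}+\Sigma_{ij}^{-1/2}Z_{ij},\tag{1.1}$$
with independent standard Gaussian $Z_{ij}$, $i\le j$. The indices are divided into $K$ blocks of proportions $\rho_k$, and $\Sigma_{ij}=s_{kl}$ when $i$ is in block $k$ and $j$ is in block $l$. Set
$$\tilde Y=Y\odot\Sigma-N^{-1/2}\,\mathrm{Diag}(\Sigma\mathbf 1),\qquad(\Omega_K)_{kl}=\sqrt{\rho_k\rho_l}\,s_{kl}.$$
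Mergny, Ko and Krzakala [13] proved that the top eigenvector of $\tilde Y$ correlates with $x$ exactly when $\lambda_1(\Omega_K)>1$. They interpret $\lambda_1(\Omega_K)$ as the signal-to-noise ratio of the model.

This number depends on the sizes and noise levels of the blocks, but not on which index goes into which block. *Does it still decide recovery if the blocks are chosen in the light of earlier measurements?*

**Contributions —** Let $\kappa$ be the largest value allowed for the $s_{kl}$. We consider designs with up to $\sqrt N$ blocks, $\kappa\le N^{1/3}$, and any number of rounds.

1. If $\kappa=o(\log N)$, recovery is impossible at every fixed level $\lambda_1(\Omega_K)\le\lambda<1$. In the setting of [13], the threshold of PCA is therefore optimal even among adaptive block designs.
2. The order $\log N$ is sharp. With $K,\kappa=O(\log N)$, an explicit design and a fast estimator achieve recovery at every level above $10-4\sqrt6\approx0.202$.
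3. This is within about ten percent of the best possible: no design succeeds below $1-\sqrt{2/3}\approx0.184$.
4. If the row sums of $\Sigma/N$ are constrained instead of $\lambda_1(\Omega_K)$, the threshold stays at one in the whole range of $\kappa$.

**Other related works —** The information-theoretic limits of (1.1) were studied in [10]. The transition for $\tilde Y$ was conjectured in [16] and was also proved, non-asymptotically, in [4]. Recent extensions treat random variance profiles [9] and multiple views [21]. For sign vectors, information percolation [1, 17] rules out recovery for every deterministic profile with $\lambda_1(\Sigma/N)\le\lambda<1$. In all these works the profile is independent of the noise.

Adaptive sampling has been studied for almost exact and exact community recovery [22, 5], for sparse vectors [11, 2], and for PCA from matrix–vector products [19]. We know of no earlier result on the criterion $\lambda_1(\Omega_K)>1$ under adaptive sampling.

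Our design combines repeated screening as in [11], an online power iteration as in [15], and a chain of blocks as in spatial coupling [12]. The lower bounds use the pinning lemma [14, 18]. They also use the Gaussian behavior of cavity fields, which is classical for independent couplings [20, 7] and is proved here for adaptive ones. The number $3+\sqrt6$ comes from Davis's sharp inequality $\mathbb EB_\tau^4\le(3+\sqrt6)^2\,\mathbb E\tau^2$ for stopped Brownian motion [8]. We borrow the Hermite polynomial behind this inequality and the associated square-root boundary (see also [6]).

## 2 Main Theoretical Results

### 2.1 Assumptions and Notations

The signal $x$ is uniform on $\{\pm1\}^N$. To model repeated measurements, we attach to each pair $i<j$ the path
$$y_{ij}(a)=y_{ji}(a)=a\,x_ix_j+\beta_{ij}(a),\qquad a\ge0,$$
where the $\beta_{ij}$ are independent Brownian motions. Reading the path up to the *precision* $S_{ij}=\Sigma_{ij}/N$ is equivalent to observing (1.1). Indeed, the endpoint is $\tilde Y_{ij}/\sqrt N$, and the remaining bridge is independent of $x$. Diagonal entries carry no information on a sign vector.

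A *$(K,\kappa)$-profile* is a symmetric matrix $S=\Sigma/N$, where $\Sigma$ has entries in $[0,\kappa]$ and is block-constant for some partition into at most $K$ blocks. Note that $\lambda_1(S)=\lambda_1(\Omega_K)$.

**Definition 2.1.** A *$(K,\kappa)$-design* is an entrywise non-decreasing sequence $0=S(0)\le S(1)\le\dots\le S(T)$ of $(K,\kappa)$-profiles. Each $S(t+1)$ is a function of the paths read up to $S(t)$ and of independent auxiliary randomness.

The number $T$ of rounds is arbitrary, and the partition may change at every round. The matrix $\Omega_K$ always refers to the final profile. We say that a design has *level $\lambda$* if $\lambda_1(\Omega_K)\le\lambda$ almost surely. Its *overlap* is
$$\mathrm{Ov}=\sup_u\frac1N\,\mathbb E\,(u^\top x)^2,$$
where $u$ ranges over unit vectors computed from the data. Throughout,
$$K\le N^{1/2},\qquad1\le\kappa\le N^{1/3}.$$

We write $|a|$ for the Euclidean norm. For $a,b\in\mathbb R^N$ we use the normalized quantities $\langle a,b\rangle=N^{-1}a^\top b$, $\|a\|^2=\langle a,a\rangle$ and $\bar a=\langle\mathbf 1,a\rangle$. Finally,
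$$\alpha=3+\sqrt6,\qquad\lambda_-=\frac1\alpha=0.1835\ldots,\qquad\lambda_+=\frac1{\alpha-\frac12}=0.2020\ldots$$

### 2.2 Phase Transition for Adaptive Designs

**Theorem 2.2.** *There is an absolute constant $c_*>0$ such that the following holds for every fixed $\lambda\in(0,1)$ and all large $N$.*

1. *If $\kappa\le c_*(1-\lambda)^2\log N$, every design of level $\lambda$ has $\mathrm{Ov}\le N^{-c_*}$.*
2. *If $\lambda>\lambda_+$, there is a design of level $\lambda$ with $K,\kappa\le C_\lambda\log N$ and $\mathrm{Ov}\ge c_\lambda>0$. Its parameters $\rho_k$ and $s_{kl}$ are deterministic, and its estimator takes $O(N^2)$ operations.*
3. *If $\lambda<\lambda_-$, then $\mathrm{Ov}=o(1)$ uniformly over designs of level $\lambda$.*

In part 2, the same parameters with labels fixed in advance give no recovery. Indeed, for a deterministic profile, [1, Thm. 3.6] bounds $\mathbb E\big[\mathbb E[x_ix_j\mid Y]^2\big]$ by the probability that $i$ and $j$ are connected when each pair $e$ is open independently with probability $\mathbb E\tanh^2y_e(S_e)\le S_e+S_e^2$. Summing over paths gives $\mathrm{Ov}=O(N^{-1/2})$. Two experiments with the same $\Omega_K$ can thus lie in different phases.

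The design of part 2 spends a large precision on a small fraction of the rows. The next result shows that some row sums must exceed one.

**Theorem 2.3.** *Fix $\lambda>0$, and let $m_\lambda$ be the largest solution of $m=\tanh(\lambda m)$. Every design such that $\max_i\sum_jS_{ij}(T)\le\lambda$ almost surely has $\mathrm{Ov}\le m_\lambda^2+o(1)$. In particular, $\mathrm{Ov}=o(1)$ if $\lambda\le1$.*

The value one in Thm. 2.2(1) and Thm. 2.3 is optimal, since PCA on a constant profile succeeds above it.

## 3 Outline of the Proof

For a fixed profile, the cavity method describes the posterior field of an index as a Gaussian variable. We show that for an adaptive design this field obeys the first and fourth moment identities of a *stopped* Brownian motion. The three impossibility statements follow from these identities. We then build a design around the stopping time that is extremal for the fourth moment.

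In Secs. 3.1–3.4 and Apps. A–C, the letters $c,C$ denote positive absolute constants, and $N$ is large depending only on $\lambda$.

### 3.1 Properties of the Posterior under an Adaptive Design

**Noise martingales —** Round all precisions up to multiples of $N^{-4}$, set the diagonal to zero, and interpolate $S(t)$ linearly between rounds. This only adds information. It increases $\lambda_1(S)$ and the row sums by at most $N^{-3}$, and it leaves $S_{ij}\le\varepsilon:=2\kappa/N$.

At the *grid times* $t\in N^{-4}\mathbb Z\cap[0,T]$, the profile belongs to a deterministic set $\mathcal P$ of size at most $(N^4+1)\big[K^N(N^4+1)^{K^2}\big]^2$. Hence
$$\log|\mathcal P|\le CN\log N.\tag{3.1}$$
This is our only use of the block structure.

Let $\mathcal F_t$ be generated by the auxiliary randomness and the data read by time $t$. Write $y_{ij}=y_{ij}(S_{ij}(t))$ and $y_{ii}=0$. Each round is chosen before it is read. By the Markov property, the processes $\beta_{ij}(S_{ij}(t))$ are therefore orthogonal continuous martingales for $\mathcal F_t\vee\sigma(x)$, with brackets $S_{ij}(t)$. Put
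$$d_i=\sum_jS_{ij},\qquad W_i=x_i\sum_jy_{ij}x_j-d_i.$$
Then $W_i$ is a continuous martingale with bracket $d_i$.

Let now $t$ be an $\mathcal F$-stopping time with values in the grid. By Girsanov's formula, the law of $x$ given $\mathcal F_t$ is the Gibbs measure on $z\in\{\pm1\}^N$ with weights $\exp(\sum_{i<j}y_{ij}z_iz_j)$.

**Pinning —** Let $n_0=\lceil N^{19/20}\rceil$. Independently of everything else, order the indices uniformly at random, and let $A$ be an initial segment whose length is uniform on $\{n_0,\dots,2n_0-1\}$. Let $\iota$ be the next index. Set
$$\mathcal G=\mathcal F_t\vee\sigma(A,x_A),\qquad\mathcal G'=\mathcal G\vee\sigma(\iota,x_\iota).$$
The design does not see these revealed coordinates. Let $m,V$ be the mean and covariance matrix of $x$ given $\mathcal G$, and let $m',V'$ be those given $\mathcal G'$.

**Lemma 3.1 (Pinning [14, 18]).** *We have $\mathbb E|m'-m|^2\le N/n_0$, and both $\mathbb E\|V\|_F^2$ and $\mathbb E\|V'\|_F^2$ are at most $N^2/n_0$.*

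*Proof.* Let $m^{(j)},V^{(j)}$ correspond to $j$ revealed coordinates. Revealing $x_i$ moves the mean by $(x_i-m_i)V_{\cdot i}/V_{ii}$, and $V_{ii}\le1$. Thus $\mathbb E|m^{(j+1)}-m^{(j)}|^2\ge N^{-1}\mathbb E\|V^{(j)}\|_F^2$. The left sides sum to at most $N$, by orthogonality of martingale increments. Average over $j$. ∎

Define
$$q_i=m_i^2,\qquad\gamma=Sq,$$
and for $i\notin A$,
$$h_i=\operatorname{artanh}m_i,\qquad w_i=x_ih_i-\gamma_i.$$
At $t=T$, every estimator satisfies $\mathbb E[(u^\top x)^2\mid\mathcal G]\le|m|^2+\|V\|_{\rm op}$. Therefore
$$\mathrm{Ov}\le\mathbb E\bar q+n_0^{-1/2}.\tag{3.2}$$

**Wald identities —** Let $H(w,s)=w^4-6w^2s+3s^2$, so that $H(W_i,d_i)$ is a martingale. The central step replaces the pair $(W_i,d_i)$ by the posterior quantities $(w_i,\gamma_i)$.

**Proposition 3.2 (Transfer to the posterior fields).** *There is an absolute $c_0>0$ such that, for every grid-valued stopping time and every $D\le c_0\log N$,*
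$$\mathbb E\Big[\big(\mathbb E[W_\iota\mid\mathcal G']-w_\iota\big)^2;\ d_\iota\le D\Big]\le N^{-c_0},\tag{3.3}$$
$$\mathbb E\Big[\big|\mathbb E[H(W_\iota,d_\iota)\mid\mathcal G']-H(w_\iota,\gamma_\iota)\big|;\ d_\iota\le D\Big]\le N^{-c_0}.\tag{3.4}$$

*Proof.* App. A shows that, given $\mathcal G'$, the variable $W_\iota$ is nearly Gaussian with variance $d_\iota-\gamma_\iota$. App. B deduces the two bounds. ∎

**Corollary 3.3.** *Under the same conditions,*
$$\mathbb E\Big[w_\iota^4+\sqrt{3/2}\,(w_\iota^2-\alpha\gamma_\iota)^2;\ d_\iota\le D\Big]\le\alpha^2\,\mathbb E\gamma_\iota^2+14D^2\,\mathbb P(d_\iota>D)+3N^{-c_0}.$$

*Proof.* Stop the martingale $H(W_\iota,d_\iota)$ at $t$, or earlier if $d_\iota$ reaches $D$. Since $H(\cdot,D)\ge-6D^2$, we get
$$\mathbb E[H(W_\iota,d_\iota);\ d_\iota\le D]\le6D^2\,\mathbb P(d_\iota>D).$$
Conclude with (3.4) and the identity
$$\frac{\alpha}{\sqrt6}H(w,\gamma)+\alpha^2\gamma^2=w^4+\sqrt{3/2}\,(w^2-\alpha\gamma)^2.\qquad∎$$

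### 3.2 Proof of the Overlap Bound under Row Constraints

Take $t=T$. We have $\mathbb EW_\iota=0$ and $d_\iota\le\lambda+N^{-3}$, so (3.3) gives $\mathbb E[m_\iota h_\iota]=\mathbb E\gamma_\iota+o(1)$. Moreover $\bar\gamma=\langle d,q\rangle$, so that
$$\mathbb E\gamma_\iota\le\lambda\,\mathbb E\bar q+o(1),\qquad\mathbb Eq_\iota=\mathbb E\bar q+o(1).$$
The function $q\mapsto\sqrt q\operatorname{artanh}\sqrt q=\sum_{k\ge1}q^k/(2k-1)$ is convex. By Jensen's inequality, every limit point $Q$ of $\mathbb E\bar q$ satisfies $\sqrt Q\operatorname{artanh}\sqrt Q\le\lambda Q$. Hence $Q\le m_\lambda^2$, and (3.2) proves Thm. 2.3. ∎

### 3.3 Proof of Non-Recovery in the Regime $\lambda<\lambda_-$

Take $t=T$. Since $\int_0^\infty2D\,\mathbb P(d_\iota>D)\,dD=\mathbb E\|S\mathbf 1\|^2\le1$, some $D\in[1,c_0\log N]$ satisfies
$$D^2\,\mathbb P(d_\iota>D)\le C/\log\log N.$$
We apply Cor. 3.3 with this $D$.

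Condition on $\mathcal G$ and $\iota$, and drop the subscript $\iota$. The conditional mean of $w^2$ is $v=h^2-2hm\gamma+\gamma^2$. By convexity, the conditional mean of the integrand in Cor. 3.3 is at least
$$\Psi=v^2+\sqrt{3/2}\,(v-\alpha\gamma)^2.$$
We claim that $\Psi\ge m^4$. By symmetry, assume $h\ge0$.

- If $\gamma\ge m^2/4$, minimizing over $v$ gives $\Psi\ge3\alpha\gamma^2\ge16\gamma^2\ge m^4$.
- If $\gamma\le m^2/4$, the bound $h\ge m+m^3/3$ gives
$$v\ge h(h-m^3/2)\ge(m+m^3/3)(m-m^3/6)\ge m^2.$$

Thus $\mathbb E[q_\iota^2;\,d_\iota\le D]\le\alpha^2\,\mathbb E\gamma_\iota^2+o(1)$. The indices in $A$, and those with $d_i>D$, form a vanishing fraction on average. Therefore
$$\mathbb E\|q\|^2\le\alpha^2\,\mathbb E\|Sq\|^2+o(1)\le\alpha^2\lambda^2\,\mathbb E\|q\|^2+o(1).$$
As $\alpha\lambda<1$, we obtain $\mathbb E\|q\|^2=o(1)$. With (3.2), this proves Thm. 2.2(3). ∎

### 3.4 Proof of Non-Recovery in the Regime $\kappa\le c_*(1-\lambda)^2\log N$

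For small $c_*$ we have $d_i\le2\kappa\le c_0\log N$, so no truncation is needed. Put $\phi_i=m_ih_i$ for $i\notin A$ and $\phi_i=1$ for $i\in A$. Then $\phi_i\ge q_i$ for all $i$.

**Lemma 3.4 (Weighted identity).** *Assume $2\kappa\le c_0\log N$. If $t$ is a grid-valued stopping time and $a\in\mathbb R^N$ is $\mathcal F_t$-measurable with $\max_i|a_i|\le\log N$, then*
$$\mathbb E\big(\langle a,W\rangle-\langle a,\phi-\gamma\rangle\big)^2\le N^{-c}.$$

*Proof.* See App. C. ∎

**A bound at one time —** Let $r=(\mathbb E\bar\phi^2)^{1/2}$. For $i\notin A$ we have $\phi_i\le2\gamma_i+4w_i^2$. Indeed, either $\phi_i\le|h_i|\le2\gamma_i$, or $|w_i|\ge|h_i|/2$ and $\phi_i\le h_i^2$. Cor. 3.3 therefore gives
$$\mathbb E\|\phi\|^2\le C\,\mathbb E\|\gamma\|^2+N^{-c}.$$
Next, $\gamma_i\le2\kappa\bar\phi$, so $\|\gamma\|^2\le2\kappa\bar\phi\bar\gamma$. Finally, $\mathbb E\bar W^2\le C\kappa/N$, so Lem. 3.4 with $a=\mathbf 1$ gives $\mathbb E(\bar\gamma-\bar\phi)^2\le N^{-c}$. Together,
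$$(\mathbb E\|\phi\|^2)^{1/2}\le C\sqrt\kappa\,(r+N^{-c}).\tag{3.5}$$

**Cutting the design into $O(\kappa)$ periods —** Consider
$$b(t)=(I-S(t))^{-1}\mathbf 1=\sum_{k\ge0}S(t)^k\mathbf 1.$$
This vector is entrywise non-decreasing in $t$, and $\|b\|\le2/(1-\lambda)$. Also $b_i\le1+2\kappa\bar b\le\log N$.

Let $\delta>0$ be an absolute constant, chosen below. Set $\sigma_0=0$. Let $\sigma_k$ be the first grid time after $\sigma_{k-1}$ at which $\|b(t)-b(\sigma_{k-1})\|^2\ge\delta/\kappa$, or $T$ if there is none. A superscript $k$ denotes the value at time $\sigma_k$, with the same set $A$ for all $k$.

One grid step changes $b$ by $O_\lambda(N^{-3})$ in norm, so $\|b^k-b^{k-1}\|^2\le2\delta/\kappa$. The increments are non-negative, so $\sum_k\|b^k-b^{k-1}\|^2\le\|b(T)\|^2$. Hence $\sigma_{k_*}=T$ for a deterministic
$$k_*\le\frac{4\kappa}{\delta(1-\lambda)^2}+1.$$

**Growth from one period to the next —** Summation by parts gives
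$$\langle b^k,W^k\rangle=\sum_{l=1}^k\langle b^l-b^{l-1},W^l\rangle+\sum_{l=1}^k\langle b^{l-1},W^l-W^{l-1}\rangle.$$
The last sum is a stochastic integral against the $\beta_{ij}(S_{ij}(\cdot))$, with integrands bounded by $2\log N/N$. Its second moment is at most $C(\log N)^3/N$. We apply Lem. 3.4 to each of the other terms. On the left,
$$\langle b^k,\phi^k-\gamma^k\rangle\ge\langle b^k,(I-S(\sigma_k))\phi^k\rangle=\bar\phi^k.$$
On the right,
$$\langle b^l-b^{l-1},\phi^l-\gamma^l\rangle\le\sqrt{2\delta/\kappa}\,\|\phi^l\|.$$
Write $r_k$ for $r$ at time $\sigma_k$. Taking $L^2$ norms and using (3.5), we find
$$r_k\le C\sqrt\delta\sum_{l=1}^kr_l+Ck_*N^{-c},\qquad k\le k_*.$$
Choose $\delta$ so that $C\sqrt\delta\le1/2$. By induction, $r_{k_*}\le2^{k_*}Ck_*N^{-c}$. If $c_*$ is small enough, this is at most $N^{-c/2}$. Since $\mathbb E\bar q\le r_{k_*}$ at time $T$, Eq. (3.2) proves Thm. 2.2(1). ∎

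### 3.5 Proof of Recovery in the Regime $\lambda>\lambda_+$

The design passes a weak estimate through a chain of cohorts. Inside a cohort, the indices are measured against each other, and an index is dropped once its estimate falls below a square-root boundary. This amplifies the signal so much that the links between cohorts can be made arbitrarily weak.

**The stopping rule —** Let $B$ be a standard Brownian motion and let $1=t_0<\dots<t_p$. Let $\tau$ be the first $t_l$ with $B_{t_l}^2\le\alpha t_l$, or $t_p$ if there is none. For $1\le l\le p$, set
$$a_l=\frac{t_l-t_{l-1}}{\mathbb E[B_{t_{l-1}}^2;\ \tau\ge t_l]},\qquad a_*=\frac{16}{\mathbb E[\tau B_\tau^2]}.$$

**Lemma 3.5 (Choice of the grid).** *For all $\lambda'>\lambda_+$ and $\eta>0$, the times $t_l$ can be chosen so that*
$$\sum_{l=1}^ja_l\,\mathbb E[\tau;\ \tau\ge t_l]\le\lambda't_j\quad(1\le j\le p),\qquad a_*\sqrt{\mathbb E\tau^2}\le\eta.$$

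*Proof.* See App. D. ∎

Fix $\lambda'>\lambda_+$ and $\eta\in(0,1/2)$ with $(1+2\eta)\lambda'+4\eta<\lambda$, and fix such a grid. Below, $\delta$ is a small constant and $\Theta$ a large one. Constants may now depend on $\lambda$.

**The design —** Let $k_1=\lceil\log N\rceil$ and $n_1=\lfloor N/(4k_1)\rfloor$. In $\{2,\dots,N\}$, take $k_1$ disjoint cohorts of size $n_1$. Add cohorts of sizes $2n_1,4n_1,\dots$, ending with one whose size lies in $(N/8,N/4]$. The remaining indices of $\{2,\dots,N\}$ are not measured.

Measure index $1$ against the first cohort at precision $\Theta^2/n_1$. The *input* of this cohort is $u_i^0=y_{1i}\sqrt{n_1}/\Theta$. Each cohort $\mathcal C$ except the last, of size $n$ and with input $u^0$, is processed as follows. Put $I_0=J_0=\mathcal C$, and for $l=1,\dots,p$:

1. Let $I_l=\{i\in I_{l-1}:(u_i^{l-1})^2>\alpha t_{l-1}\}$.
2. Choose $J_l$ with $I_l\subset J_l\subset J_{l-1}$ and $|J_l|=\lceil(1+\eta)n\,\mathbb P(\tau\ge t_l)\rceil$. If $I_l$ is too large, declare failure and complete the design with arbitrary nested sets of the prescribed sizes.
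3. Raise the precision on $J_l\times J_l$ by $a_l/n$. Let $G^l$ be the matrix of increments of $y$, completed by simulated independent $\mathcal N(a_l/n,2a_l/n)$ diagonal entries.
4. Set $u_i^l=u_i^{l-1}+\sum_{j\in I_l}G_{ij}^lu_j^{l-1}$ for $i\in I_l$, and $u_i^l=u_i^{l-1}$ otherwise.

Let $\tau_j=\max\{t_l:j\in I_l\}$ and $\tau_j^+=\max\{t_l:j\in J_l\}\ge\tau_j$. Measure each $j\in\mathcal C$ against each $i$ of the next cohort at precision $a_*\tau_j^+/n$. The next input is
$$u_i^0=\frac{\sum_{j\in\mathcal C}y_{ij}(a\tau_j/n)\,u_j^p}{\big(\sum_{j\in\mathcal C}(a\tau_j/n)(u_j^p)^2\big)^{1/2}}.\tag{3.6}$$
Here $a=a_*$, unless $n^{-1}\sum_{j\in\mathcal C}(u_j^0)^2>1+\delta^2$, in which case $a=a_*/64$. This switch keeps the iteration in its linear range. The estimator is the input of the last cohort, extended by zero and normalized. It takes $O(N^2)$ operations.

**Its level —** The blocks are $\{1\}$, the level sets of $\tau^+$ in each processed cohort, the last cohort, and the unmeasured indices. Their sizes and precisions are deterministic. Moreover $K=O(\log N)$ and $\kappa=O(N/n_1)=O(\log N)$.

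Inside a cohort, the profile is $S_{\mathcal C}=\sum_l(a_l/n)\mathbf 1_{J_l}\mathbf 1_{J_l}^\top$. For large $n$, the prescribed sizes give
$$\sum_{j\in J_l}\tau_j^+\le(1+2\eta)\,n\,\mathbb E[\tau;\ \tau\ge t_l],\qquad\sum_{j\in\mathcal C}(\tau_j^+)^2\le2n\,\mathbb E\tau^2.$$
By Lem. 3.5, $S_{\mathcal C}\tau^+\le(1+2\eta)\lambda'\tau^+$ entrywise. As $\tau^+$ is positive, $\lambda_1(S_{\mathcal C})\le(1+2\eta)\lambda'$.

The link to the next cohort is the matrix $(a_*/n)\mathbf 1(\tau^+)^\top$. It has at most $2n$ rows, so its norm is at most $2a_*\sqrt{\mathbb E\tau^2}\le2\eta$. The link to index $1$ has norm $\Theta^2/\sqrt{n_1}$. The whole profile is block tridiagonal, and hence
$$\lambda_1(\Omega_K)\le(1+2\eta)\lambda'+4\eta+o(1)\le\lambda.$$

**Its overlap —** Condition on the signal and data of the earlier cohorts, including $x_1$. The input of a cohort is then exactly $u_i^0=\theta x_i+Z_i$, with independent uniform signs $x_i$ and independent standard Gaussians $Z_i$. For the first cohort, $\theta=\Theta x_1/\sqrt{n_1}$. By (3.6), the next value of $\theta$ is
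$$\theta'=\sqrt a\;\frac{n^{-1}\sum_j\tau_jx_ju_j^p}{\big(n^{-1}\sum_j\tau_j(u_j^p)^2\big)^{1/2}}.\tag{3.7}$$

**Lemma 3.6 (Gain of a cohort).** *There are $\delta,C>0$, independent of $\Theta$, with the following property. If $0<|\theta|\le10\delta$, then with conditional probability at least $1-C/(n\theta^2)$ the cohort does not fail and*
$$\min(3|\theta|,\delta/8)\le|\theta'|\le10\delta.$$

*Proof.* See App. E. ∎

As long as these events occur, the $k$-th cohort has $|\theta|\ge\min(3^{k-1}\Theta/\sqrt{n_1},\delta/8)$. The total probability of an exception is thus at most $C/\Theta^2+O((\log N)^2/N)$, which is as small as we wish for large $\Theta$.

Otherwise the last cohort has $|\theta|\ge\delta/8$ and more than $N/8$ indices. By the law of large numbers, its normalized input $u$ satisfies, with probability $1-o(1)$,
$$\frac{(u^\top x)^2}N\ge\frac18\cdot\frac{\theta^2}{1+\theta^2}-o(1).$$
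This proves Thm. 2.2(2). ∎

## 4 Conclusion

The value $\lambda_1(\Omega_K)=1$ remains the recovery threshold for adaptive block designs as long as the inverse variances are $o(\log N)$. Beyond that order, choosing the labels adaptively lowers the threshold by a factor between $4.94$ and $5.45$.

We have not determined the exact threshold inside $[\lambda_-,\lambda_+]$. Our results are for sign vectors, and the impossibility proofs rely on the counting bound (3.1). They do not cover designs that choose all $N^2$ precisions separately.

## References

[1] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[2] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59 (2013).

[3] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).

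[4] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

[5] S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[6] L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium* (1967).

[7] S. Chatterjee. Spin glasses and Stein's method. *Probab. Theory Related Fields* 148 (2010).

[8] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43 (1976).

[9] L. Ferreira, F. Metz. BBP transition and the leading eigenvector of the spiked Wigner model with inhomogeneous noise. arXiv:2604.18523.

[10] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

[11] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory* 57 (2011).

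[12] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* 2 (2012).

[13] P. Mergny, J. Ko, F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19 (2008).

[15] E. Oja. A simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15 (1982).

[16] A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS* (2023).

[17] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA* (2012).

[19] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC* (2018).

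[20] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer (2011).

[21] X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[22] S.-Y. Yun, A. Proutière. Community detection via random and adaptive sampling. arXiv:1402.3072.

## A Gaussian Cavity Fields under an Adaptive Design

Write $\tilde w=\mathbb E[W_\iota\mid\mathcal G']$ and $\mathsf N_f(s)=\mathbb Ef(\sqrt sZ)$, where $Z$ is standard Gaussian.

**Lemma A.1.** *For every $1$-Lipschitz $f$ and every grid-valued stopping time,*
$$\mathbb E\Big[\big|\mathbb E[f(W_\iota-\tilde w)\mid\mathcal G']-\mathsf N_f(d_\iota-\gamma_\iota)\big|;\ d_\iota\le\log N\Big]\le N^{-1/30}.$$

*Proof.* We first prove an estimate for deterministic profiles that is strong enough for a union bound over $\mathcal P$.

**Step 1: a deterministic profile.** Let $A'=A\cup\{\iota\}$. Condition on $x$, on $A'$, and on the paths with both indices outside $A'$. Fix $S\in\mathcal P$.

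Let $\mu_S$ be the Gibbs measure with couplings $y_{ij}(S_{ij})$ and with the coordinates in $A'$ fixed to those of $x$. For $z\sim\mu_S$, let $\xi$ be $z$ minus its mean. Put $L_S^2=\varepsilon\|\mathrm{Cov}(\mu_S)\|_{\rm op}$.

For $i\in A'$ and $j\notin A'$, write $\beta_{ij}(S_{ij})=\sqrt{S_{ij}}\,g_{ij}$, where $g$ is a standard Gaussian array. (If $S_{ij}=0$, let $g_{ij}$ be an independent auxiliary Gaussian.) The measure $\mu_S$ depends on $g$ only through the fields $\sum_{i\in A'}\sqrt{S_{ij}}\,g_{ij}x_i$, $j\notin A'$. It is therefore a function of $\Pi g$, for a fixed orthogonal projection $\Pi$ of rank at most $N$.

With $\mu_S$ frozen, define for an array $v$ and $i\in A'$
$$F_i(v)=\int f\Big(x_i\sum_{j\notin A'}\sqrt{S_{ij}}\,v_{ij}\xi_j\Big)d\mu_S,\qquad\Phi_S(v)=\Big(\sum_{i\in A'}(F_i(v)-F_i^\circ)^2\Big)^{1/2},$$
where $F_i^\circ$ is the standard Gaussian mean of $F_i$. Each $F_i$ is an $L_S$-Lipschitz function of the $i$-th row of $v$. Hence $\Phi_S$ is $L_S$-Lipschitz. By the Gaussian Poincaré inequality, its Gaussian mean is at most $L_S\sqrt N$.

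Let $\tilde g$ be an independent copy of $g$. The array $g'=(I-\Pi)g+\Pi\tilde g$ is standard Gaussian and independent of $\mu_S$, and
$$\Phi_S(g)\le\Phi_S(g')+L_S\,|\Pi(g-\tilde g)|.$$
Gaussian concentration, applied to both terms, gives
$$\mathbb P\big(\Phi_S(g)>3L_S(\sqrt N+s)\big)\le2e^{-s^2/2}.$$
By (3.1), the variable $\Xi=\max_{S\in\mathcal P}\Phi_S(g)/L_S$ satisfies $\mathbb E\,\Xi^2\le CN\log N$.

**Step 2: the adaptive profile.** Take $S=S(t)$. Then $\mu_S$ is the law of $x$ given $\mathcal G'$. By Lem. 3.1, $L=L_S$ satisfies $\mathbb EL^2\le2\kappa n_0^{-1/2}$. Given $A'$, the signal, all paths and the auxiliary randomness, the index $\iota$ is uniform in $A'$. Hence
$$\mathbb E|F_\iota(g)-F_\iota^\circ|\le n_0^{-1/2}\,\mathbb E[L\,\Xi]\le C\big(\kappa N\log N\cdot n_0^{-3/2}\big)^{1/2}\le N^{-1/25}.$$

**Step 3: identification of the two terms.** The law of $W_\iota-\tilde w$ given $\mathcal G'$ is the law under $\mu_S$ of
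$$x_\iota\sum_jy_{\iota j}\xi_j=\sum_jS_{\iota j}x_j\xi_j+x_\iota\sum_{j\notin A'}\sqrt{S_{\iota j}}\,g_{\iota j}\xi_j.$$
The first sum on the right has second moment at most $L^2d_\iota$ under $\mu_S$. Therefore
$$\big|\mathbb E[f(W_\iota-\tilde w)\mid\mathcal G']-F_\iota(g)\big|\le L\sqrt{d_\iota}.$$

Next, $F_\iota^\circ=\int\mathsf N_f\big(\sum_jS_{\iota j}\xi_j^2\big)d\mu_S$. Since $\xi_j^2=1-m_j'^2-2m_j'\xi_j$,
$$\sum_jS_{\iota j}\xi_j^2-(d_\iota-\gamma_\iota)=\sum_jS_{\iota j}(m_j^2-m_j'^2)-2\sum_jS_{\iota j}m_j'\xi_j.$$
Using $|\mathsf N_f(s)-\mathsf N_f(s')|\le|s-s'|^{1/2}$, we get
$$|F_\iota^\circ-\mathsf N_f(d_\iota-\gamma_\iota)|\le\Big(2\sqrt{\varepsilon d_\iota}\,|m'-m|+2L\sqrt{d_\iota}\Big)^{1/2}.$$
Both $\varepsilon\,\mathbb E|m'-m|^2$ and $\mathbb EL^2$ are at most $2\kappa n_0^{-1/2}\le2N^{-0.14}$. Adding the three errors proves the lemma. ∎

## B Proof of Prop. 3.2 (Transfer to the Posterior Fields)

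Drop the subscript $\iota$, so that $x$ stands for $x_\iota$. Write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,;d\le D]$. The event $\{d\le D\}$ belongs to $\mathcal G'$.

The exponential martingales of $W$ give $\hat{\mathbb E}e^{s|W|}\le2e^{s^2D/2}$ for $s\ge0$. By Jensen's inequality, the same holds for $\tilde w$. In particular, $\hat{\mathbb E}e^{3|W-\tilde w|}\le2e^{18D}$.

Let $f(z)$ be one of $z^2,z^3,z^4,e^{-2z}$. Let $f_R$ agree with $f$ on $[-R,R]$ and be extended by constants. Then $f_R$ is $Ce^{2R}$-Lipschitz, and $|f-f_R|\le Ce^{3|z|-R}$. Lem. A.1 gives
$$\hat{\mathbb E}\big|\mathbb E[f(W-\tilde w)\mid\mathcal G']-\mathsf N_f(d-\gamma)\big|\le Ce^{2R}N^{-1/30}+Ce^{18D-R}\le N^{-1/200},\tag{B.1}$$
where we took $R=\frac1{90}\log N$ and $c_0$ small.

Flipping the coordinate $\iota$ multiplies the Gibbs weight by $e^{-2(W+d)}$. This gives the exact identity
$$e^{-2xh}=\mathbb E[e^{-2(W+d)}\mid\mathcal G'],\tag{B.2}$$
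or equivalently
$$\mathbb E[e^{-2(W-\tilde w)}\mid\mathcal G']=e^{2(d-\gamma)}e^{2(\tilde w-w)}.$$
For $f(z)=e^{-2z}$ we have $\mathsf N_f(d-\gamma)=e^{2(d-\gamma)}\ge1$. Thus (B.1) implies
$$\hat{\mathbb E}\,|e^{2(\tilde w-w)}-1|\le N^{-1/200}.\tag{B.3}$$

Call a variable *tame* if each of its absolute moments under $\hat{\mathbb E}$ is bounded by a power of $\log N$. The variables $W,\tilde w,d,\gamma$ are tame. So is $w$: by (B.2), we have $xh\le\tilde w+d$ and $\mathbb Ee^{-2xh}\le1$.

Call a tame variable $X$ *small* if $\hat{\mathbb E}\min(1,|X|)\le CN^{-1/200}$. If $X$ is small and $X'$ is tame, the Cauchy–Schwarz inequality gives $\hat{\mathbb E}|XX'|\le N^{-1/500}$. By (B.3), $\tilde w-w$ is small, which proves (3.3).

For (3.4), expand $H(W,d)$ in powers of $W-\tilde w$. The coefficients are tame and $\mathcal G'$-measurable. By (B.1), replacing the conditional moments by Gaussian ones changes each moment by a small variable. The result of this replacement is
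$$\mathbb E_ZH(\tilde w+\sqrt{d-\gamma}\,Z,\,d)=H(\tilde w,\gamma),$$
because $H$ solves the backward heat equation. Finally, $H(\tilde w,\gamma)-H(w,\gamma)$ is $\tilde w-w$ times a tame variable. ∎

## C Proof of Lem. 3.4 (Weighted Identity)

We first show that $\langle a,W\rangle$ is nearly $\mathcal G$-measurable. Let $U=|A|^{-1}\sum_{i\in A}a_iW_i$. The set $A$ is a uniform sample independent of $(a,W)$, and $\mathbb EW_i^2=\mathbb Ed_i\le\log N$. Hence
$$\mathbb E(U-\langle a,W\rangle)^2\le(\log N)^3/n_0.$$
Given $\mathcal G$, the variable $U$ is affine in $x$, with coefficient vector $|A|^{-1}y\,(a_ix_i\mathbf 1_{i\in A})_i$. Therefore
$$\mathrm{Var}(U\mid\mathcal G)\le\|V\|_{\rm op}\,\|y\|_{\rm op}^2\,(\log N)^2/n_0.$$

For a fixed $S\in\mathcal P$, the usual net argument gives
$$\mathbb P\Big(\big\|(\beta_{ij}(S_{ij}))\big\|_{\rm op}>C\sqrt\varepsilon(\sqrt N+s)\Big)\le e^{-s^2}.$$
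The signal part of $y$ has norm $\lambda_1(S)\le2\kappa$. With (3.1), we obtain $\mathbb E\|y\|_{\rm op}^4\le(\log N)^C$. Lem. 3.1 now gives
$$\mathbb E\,\mathrm{Var}(U\mid\mathcal G)\le(\log N)^C\,Nn_0^{-3/2}\le N^{-c}.$$
So $\langle a,W\rangle$ is within $N^{-c}$ in $L^2$ of a $\mathcal G$-measurable variable. It is then equally close to its conditional mean $\langle a,\mathbb E[W\mid\mathcal G]\rangle$.

For $i\notin A$ we have $\mathbb E[w_i\mid\mathcal G]=\phi_i-\gamma_i$. By (3.3) and Jensen's inequality, these indices contribute at most $N^{-c_0}$ to $\mathbb E\big\|\mathbb E[W\mid\mathcal G]-\phi+\gamma\big\|^2$. The indices of $A$ contribute at most $C(\log N)^2n_0/N$. The Cauchy–Schwarz inequality finishes the proof. ∎

## D Proof of Lem. 3.5 (Choice of the Grid)

Let $\tau_\infty=\inf\{t\ge1:B_t^2\le\alpha t\}$. Note that
$$H(w,t)=(w^2-\alpha t)\big(w^2-(3-\sqrt6)t\big).$$

**Step 1: $\mathbb E\tau_\infty^2=\infty$.** Suppose not. By the Burkholder–Davis–Gundy inequality, the martingale $H(B_t,t)$ stopped at $\tau_\infty$ is then uniformly integrable. Hence
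$$\mathbb E[H(B_1,1);\ \tau_\infty>1]=\mathbb E[H(B_{\tau_\infty},\tau_\infty);\ \tau_\infty>1]=0.$$
This is impossible, because $H(B_1,1)>0$ on $\{\tau_\infty>1\}$.

**Step 2: $\mathbb E[B_t^2\mid\tau_\infty>t]\le(2\alpha-1)t$ for $t\ge1$.** The process $U_s=e^{-s/2}B_{e^s}$ is a stationary and reversible Ornstein–Uhlenbeck process. Let $s=\log t$, and let $\varphi$ be the standard Gaussian density. By symmetry and time reversal, the law of $|U_s|$ given $\tau_\infty>t$ has density proportional to $\varphi(z)v(z)$ on $(\sqrt\alpha,\infty)$, where
$$v(z)=\mathbb P_z\big(U>\sqrt\alpha\text{ on }[0,s]\big).$$

The function $\psi(z)=H(z,1)$ is positive and increasing on $(\sqrt\alpha,\infty)$, and it vanishes at $\sqrt\alpha$. Moreover $e^{2s}\psi(U_s)$ is a martingale. Under the associated Doob transform,
$$v(z)/\psi(z)=e^{-2s}\,\mathbb E_z^\psi[1/\psi(U_s)].$$
A one-dimensional diffusion is stochastically monotone in its starting point, so $v/\psi$ is non-increasing. The mean of $z^2$ for the weight $\varphi v$ is therefore at most its mean for the weight $\varphi\psi$. Since $\varphi\psi=\varphi''''$, integration by parts gives
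$$\frac{\int_{\sqrt\alpha}^\infty z^2\varphi\psi\,dz}{\int_{\sqrt\alpha}^\infty\varphi\psi\,dz}=\alpha+\frac{2\alpha}{\alpha-3}=2\alpha-1.$$

**Step 3: truncation.** Let $\tau_R=\tau_\infty\wedge R$ and $1\le t<R$. On $\{\tau_R>t\}$ we have $B_{\tau_R}^2\ge\alpha\tau_R$. Optional stopping for $B_t^2-t$, followed by Step 2, gives
$$(\alpha-1)\,\mathbb E[\tau_R;\tau_R>t]\le\mathbb E[B_t^2-t;\tau_R>t]\le\frac{2\alpha-2}{2\alpha-1}\,\mathbb E[B_t^2;\tau_R>t].$$
In other words,
$$\mathbb E[\tau_R;\tau_R>t]\le\lambda_+\,\mathbb E[B_t^2;\tau_R>t].\tag{D.1}$$
Also $\mathbb E[\tau_RB_{\tau_R}^2]\ge\alpha(\mathbb E\tau_R^2-1)$. By Step 1, we can fix $R$ so that
$$16\sqrt{\mathbb E\tau_R^2}<\eta\,\mathbb E[\tau_RB_{\tau_R}^2].$$

**Step 4: discretization.** Take equally spaced grids on $[1,R]$ with mesh tending to zero. Brownian motion crosses the boundary immediately after hitting it, so $\tau\to\tau_R$ almost surely. Dominated convergence gives the second claim of the lemma.

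For the first claim, consider the step function equal to
$$\mathbb E[\tau;\tau\ge t_l]\,\big/\,\mathbb E[B_{t_{l-1}}^2;\tau\ge t_l]\qquad\text{on }(t_{l-1},t_l].$$
It is bounded by $R$. It converges almost everywhere to $\mathbb E[\tau_R;\tau_R>t]/\mathbb E[B_t^2;\tau_R>t]$, which is at most $\lambda_+$ by (D.1). Its integral over $[1,t_j]$ is the sum in the lemma. This sum is therefore at most $\lambda_+t_j+o(1)\le\lambda't_j$, uniformly in $j$. ∎

## E Proof of Lem. 3.6 (Gain of a Cohort)

**The limiting recursion.** We analyze the recursion without the size restriction of item 2. It agrees with the design until a failure occurs.

The noise in $G^l$ is a scaled GOE matrix. Given the past, the update on $I_l$ therefore has the law of
$$u_i^l=\big(1+\sqrt{a_l/n}\,\zeta\big)u_i^{l-1}+\mu_lx_i+\sqrt{v_l}\,Z_i,$$
$$\mu_l=\frac{a_l}n\sum_{j\in I_l}x_ju_j^{l-1},\qquad v_l=\frac{a_l}n\sum_{j\in I_l}(u_j^{l-1})^2,$$
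where $\zeta$ and the $Z_i$ are fresh independent standard Gaussians.

Let $\hat\nu$ be the empirical law of the trajectories $(x_i,u_i^0,\dots,u_i^p)$. Let $\nu_\theta$ be the law of one trajectory when $\zeta$ is set to zero and the empirical averages in $\mu_l,v_l$ are replaced by expectations. For every measurable $f$ of polynomial growth, we claim that
$$\mathbb P(|\hat\nu f-\nu_\theta f|>\rho)\le\frac{C_f}{n\rho^2},\qquad0<\rho\le1,\quad|\theta|\le1.\tag{E.1}$$

We use induction on the last coordinate $u^l$ on which $f$ depends. For $l=0$, this is Chebyshev's inequality. For $l\ge1$, put $\omega=(\sqrt{a_l/n}\,\zeta,\mu_l,v_l)$, and let $\omega_\theta$ be its counterpart in $\nu_\theta$. The induction hypothesis gives $\mathbb P(|\omega-\omega_\theta|>\rho)\le C/(n\rho^2)$.

Let $f_\omega$ be the average of $f$ over the last Gaussian variable $Z_i$. The variance in $\omega_\theta$ is bounded below. Differentiating the Gaussian density therefore shows that, near $\omega_\theta$, the function $f_\omega$ is Lipschitz in $\omega$, with a constant that is polynomial in the earlier coordinates. Now write
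$$\hat\nu f-\nu_\theta f=\hat\nu(f-f_\omega)+\hat\nu(f_\omega-f_{\omega_\theta})+(\hat\nu-\nu_\theta)f_{\omega_\theta}.$$
The first term is an average of conditionally independent centered variables, and Chebyshev's inequality applies. The second is controlled by $|\omega-\omega_\theta|$. The empirical moments needed in both bounds are $O(1)$ with probability $1-C/n$, by induction. The third term is covered by the induction hypothesis. This proves (E.1).

**Linearization.** Compare $\nu_\theta$ with the recursion in which $\mu_l=\theta(t_l-t_{l-1})$ and $v_l=t_l-t_{l-1}$. The latter is the process $B_t+\theta xt$, observed on the grid and stopped by our rule. On $\{\tau\ge t_l\}$, its likelihood ratio up to time $t_{l-1}$ against the case $\theta=0$ is $\exp(\theta xu^{l-1}-\theta^2t_{l-1}/2)$. Expanding in $\theta$ gives
$$a_l\,\mathbb E[xu^{l-1};\tau\ge t_l]=\theta(t_l-t_{l-1})+O(\theta^2),$$
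$$a_l\,\mathbb E[(u^{l-1})^2;\tau\ge t_l]=t_l-t_{l-1}+O(\theta^2).$$
Expectations are locally Lipschitz in the parameters, as above. By induction on $l$, the parameters of the two recursions differ by $O(\theta^2)$. The same expansion at time $\tau$ then gives
$$\nu_\theta[\tau xu^p]=\theta\,\mathbb E[\tau B_\tau^2]+O(\theta^2),\qquad\nu_\theta[\tau(u^p)^2]=\mathbb E[\tau B_\tau^2]+O(\theta^2),$$
and $\nu_\theta(\tau\ge t_l)=\mathbb P(\tau\ge t_l)+O(\theta^2)$.

**End of the proof.** Choose $\delta$ small, and apply (E.1) with $\rho$ a sufficiently small multiple of $|\theta|$. Recall (3.7), and note that $\nu_\theta[(u^0)^2]=1+\theta^2$. With probability at least $1-C/(n\theta^2)$, the following hold:

- Every $I_l$ is within its prescribed size, so the cohort does not fail.
- We have $a=a_*$ if $|\theta|\le\delta/2$, and $a=a_*/64$ if $|\theta|\ge2\delta$.
- We have $|\theta'-g\theta|\le|\theta|/4$, where $g=\sqrt{a\,\mathbb E[\tau B_\tau^2]}$ equals $4$ for $a=a_*$ and $1/2$ for $a=a_*/64$.

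If $|\theta|\le\delta/2$, then $3|\theta|\le|\theta'|\le5|\theta|$. If $\delta/2\le|\theta|\le2\delta$, then $\delta/8\le|\theta'|\le10\delta$ for either value of $a$. If $2\delta\le|\theta|\le10\delta$, then $\delta/2\le|\theta'|\le|\theta|$. In each case the conclusion of the lemma holds. ∎
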